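# Robust regression under four moments and the $2\to q$ norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider linear regression in $\mathbb R^d$ when the covariance is unknown, the design satisfies only an $L_4$–$L_2$ norm equivalence, and an $\varepsilon$-fraction of the sample is corrupted. We show that the optimal error $\sigma\sqrt\varepsilon$ is attainable in polynomial time for $\varepsilon\lesssim d^{-1/8-\eta}$, for any fixed $\eta>0$. Earlier results give this error for $\varepsilon\lesssim d^{-1/2}$.

The main ingredient is a polynomial-time algorithm that approximates the $2\to q$ norm of any matrix with $d$ columns within a factor of order $d^{(q-2)/(16q)+\eta}$, for every even $q\ge 4$. Up to $d^\eta$, this is the fourth root of the best previous factor, due to Hopkins and Tiegel.

## 1. Introduction

This article concerns the following problem.

**Question 1.1.** Let $(X,Y)\in\mathbb R^d\times\mathbb R$ be square integrable, with $\Sigma=\mathbb EXX^T$ invertible and unknown. Write $\|u\|_\Sigma^2=u^T\Sigma u$, let $t^*$ minimize $\mathbb E(Y-\langle X,t\rangle)^2$, and set $\xi=Y-\langle X,t^*\rangle$. Assume that for every $u$,
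$$
\mathbb E\langle X,u\rangle^4\le L^4\|u\|_\Sigma^4\quad\text{and}\quad \mathbb E\,\xi^2\langle X,u\rangle^2\le\sigma^2\|u\|_\Sigma^2. \tag{1.1}
$$
An adversary inspects $N$ independent copies of $(X,Y)$ and replaces at most $\varepsilon N$ of them. For how large an $\varepsilon$ can one find $\hat t$ with $\|\hat t-t^*\|_\Sigma\lesssim\sigma\sqrt\varepsilon$, using polynomial time and sample size?

The error $\sigma\sqrt\varepsilon$ cannot be improved, since the case $X\equiv1$ is mean estimation with a finite variance. With unlimited time, $\varepsilon$ may be a constant that depends only on $L$. Efficient procedures that tolerate a constant $\varepsilon$ use one of two further assumptions.

- The covariance is known or well conditioned [7, 17]. With condition number $K$, the error in [17] is $\sigma\sqrt{\varepsilon K}$, provided that $\varepsilon K\lesssim1$. See also [1].
- The norm equivalence has a low-degree sum-of-squares proof [2, 18, 24]. Subgaussian distributions have such proofs [8], but they are not known to exist under (1.1).

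Whether the second kind of assumption can be removed is a central question in algorithmic robust statistics [15, 16].

The difficulty is one-sided. Deleting a few points cannot make the empirical second moment much smaller in any direction [22], but inserted points can make it much larger. Suppose that we whiten the corrupted sample, and that the outliers carry half of the second moment in some direction. By the Cauchy–Schwarz inequality, the fourth moment in that direction is at least $1/(4\varepsilon)$. To expose the outliers we must find a direction with a large fourth moment.

**Question 1.2.** Given $A\in\mathbb R^{N\times d}$, let $\|A\|_{2\to q}=\max_{\|u\|_2=1}\|Au\|_q$. For how small a $\rho$ can one find, in polynomial time, a unit vector $u$ with $\|Au\|_q\ge\|A\|_{2\to q}/\rho$?

A constant $\rho$ is impossible under the Exponential Time Hypothesis [3]. For $q=4$, a spectral bound estimates the norm within a factor $d^{1/4}$, and the method of Guth, Maldague and Urschel [14], combined with sparsification, gives $d^{1/6}$. The best known result is the following.

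**Theorem 1.3** (Hopkins and Tiegel [16]). *For every even $q\ge 4$ one may take $\rho=d^{(q-2)/(4q)}$.*

For $q=4$, the consequences listed in [16] are a relative error $d^{1/4}\sqrt\varepsilon$ for the covariance and an error $d^{1/8}\sqrt\varepsilon$ for regression with unit noise. Using their covariance estimate as a preconditioner answers Question 1.1 for $\varepsilon\lesssim d^{-1/2}$. Hopkins and Tiegel show that their factor is the limit of their approach, and ask whether it can be improved.

We show that it can: the exponent in Theorem 1.3 may be divided by any number smaller than four. As a result, Question 1.1 has a positive answer for $\varepsilon\lesssim d^{-1/8-\eta}$. We do not reach a constant $\varepsilon$, and the optimal exponents in both questions remain open.

Finally, some notation. The letters $c,C,C_1,\dots$ denote positive absolute constants, and any dependence on parameters is displayed, as in $C(q,\eta)$. For a tensor, $\|\cdot\|_2$ is the Euclidean norm of its array of entries. Running times count real arithmetic operations, with roots and symmetric eigendecompositions treated as polynomial-time primitives.

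## 2. Beyond the power method

Fix an even $q\ge4$ and points $x_1,\dots,x_N\in\mathbb R^d$, the rows of $A$. Set
$$
M=\sum_{i=1}^N x_i^{\otimes q},\qquad \gamma=\|A\|_{2\to q}^q=\max_{\|u\|_2=1}M(u,\dots,u),
$$
and let $v$ be a maximizer. By Lagrange multipliers,
$$
M(v,\dots,v,\cdot)=\gamma v. \tag{2.1}
$$

As in [14, 16], the algorithm returns the best vector from a list of candidates. Our list contains every vector that can be built from the data by a bounded number of tensor contractions.

A *network* is a finite set of nodes, each a copy of $M$, of the identity matrix, of some $x_i$, or of a coordinate vector. The indices of a node are its *legs*. Some disjoint pairs of legs are contracted, and the other legs are *free*. The value of the network is a tensor indexed by the free legs, and we call such a tensor *explicit*.

Let $\mathcal U_r$ be the set of values of networks with one free leg and at most $r$ nodes. For fixed $q$ and $r$, it can be computed in time polynomial in $N$ and $d$.

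In this section and in Section 4, $h$ and $D\ge d$ are numbers that satisfy
$$
\sum_i\langle x_i,u\rangle^q\le h\|u\|_2^q\quad\text{for every }u\in\mathcal U_r, \tag{2.2}
$$
$$
\|M(u,\cdot,\dots,\cdot)\|_2\le hD^{(q-2)/4}\|u\|_2\quad\text{for every }u\in\mathbb R^d. \tag{2.3}
$$
Our aim is to bound $\gamma$ in terms of $h$ and $D$. Condition (2.3) will be arranged at the end, with $D=2d$, by splitting $\mathbb R^d$ into a few subspaces.

A statement about explicit tensors holds *for large $r$* if it holds whenever $r\ge r_0$, where $r_0$ depends only on $q$ and on the number of nodes in the networks involved. In particular, $r_0$ does not depend on $d$, $N$ or the points.

We also need tensor powers. Let $H_m=(\mathbb R^d)^{\otimes m}$ and $v_m=v^{\otimes m}$. For a tensor $\Phi$ of order $k$, let $\Phi_m$ be $\Phi^{\otimes m}$ viewed as a $k$-linear form on $H_m$: the $i$-th copy of $\Phi$ receives the $i$-th leg of each argument. Thus
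$$
M_m=\sum_y y^{\otimes q}\quad\text{and}\quad M_m(v_m,\dots,v_m,\cdot)=\gamma^mv_m, \tag{2.4}
$$
where $y$ ranges over the $N^m$ products $x_{i_1}\otimes\dots\otimes x_{i_m}$.

**Definition 2.1.** Let $\Phi$ be a network of copies of $M$ with an even number $k\ge2$ of free legs. It is a *$(\nu,\kappa)$-amplifier* if the following hold for all points and all $h,D$ as above, and for every $m\ge1$.

(a) For every $w\in H_m$,
$$
\Phi_m(w,\dots,w)\ge\big(\gamma^{\nu m}\langle w,v_m\rangle\big)^k .
$$

(b) For explicit $w_1,\dots,w_k\in H_m$ and large $r$,
$$
|\Phi_m(w_1,\dots,w_k)|\le (h^\nu D^\kappa)^{km}\prod_{j=1}^k\|w_j\|_2 .
$$

#### Amplifiers and warm starts

Together, (a) and (b) show that an explicit vector $w$ satisfies
$$
\gamma^\nu|\langle w,v\rangle|\le h^\nu D^\kappa\|w\|_2 .
$$
So if the list contains no good direction, then no explicit vector is a warm start for $v$. The larger $\nu$ is, the weaker the correlation that counts as a warm start. Since some coordinate vector has correlation at least $d^{-1/2}$ with $\pm v$, a $(\nu,\kappa)$-amplifier implies that for large $r$,
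$$
\gamma\le h\,D^{(\kappa+1/2)/\nu}. \tag{2.5}
$$
Only $m=1$ is used here. Larger values of $m$ are what allow us to build one amplifier from another.

### 2.1 Examples of amplifiers

All our upper bounds come from one inequality. Its proof combines the tensorization argument for $2\to q$ norms [4] with the induction used for Finner's inequality [11].

**Lemma 2.2.** *Let $w_1,\dots,w_k$ be explicit tensors, whose legs are matched one-to-one with the legs of $s$ copies of $M$. Assume that the $q$ legs of each copy go to $w_j$'s with $q$ different indices $j$. Then, for large $r$, the resulting scalar is at most $h^s\prod_j\|w_j\|_2$ in absolute value.*

*Proof.* We show, by induction on $s$, that this holds whenever each $w_j$ has at most $r$ nodes and free legs in total. If $s=0$, the $w_j$ are scalars and the claim is trivial.

Otherwise, expand one copy of $M$ as $\sum_ix_i^{\otimes q}$, and suppose that it is attached to $w_1,\dots,w_q$. Let $w_j(x_i)$ be $w_j$ with $x_i$ inserted in the relevant leg. It has one more node and one fewer free leg than $w_j$. By the induction hypothesis and Hölder's inequality, the scalar is at most
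$$
h^{s-1}\prod_{j>q}\|w_j\|_2\cdot\prod_{j\le q}\Big(\sum_i\|w_j(x_i)\|_2^q\Big)^{1/q}.
$$
Fix $j\le q$, and let $(u_a)$ be the vectors obtained by inserting coordinate vectors in all the other legs of $w_j$. They belong to $\mathcal U_r$, and $\|w_j(x_i)\|_2^2=\sum_a\langle u_a,x_i\rangle^2$. By the triangle inequality in $\ell_{q/2}$ and (2.2),
$$
\Big(\sum_i\|w_j(x_i)\|_2^q\Big)^{2/q}\le\sum_a\Big(\sum_i\langle u_a,x_i\rangle^q\Big)^{2/q}\le h^{2/q}\|w_j\|_2^2. \qquad\square
$$

#### A single node

By (2.4) and Hölder's inequality, $M_m(w,\dots,w)\ge\gamma^m\langle w,v_m\rangle^q$. With Lemma 2.2, this shows that $M$ is a $(1/q,0)$-amplifier.

#### A cycle

A better amplifier uses the top eigenvalue of $M(w,\dots,w,\cdot,\cdot)$. Matrices of this form are central to [16].

**Lemma 2.3.** *Arrange $n\ge3$ copies of $M$ in a cycle, contracting one pair of legs between each two consecutive copies. This network is a $\big(\frac1{q-2},\frac1{n(q-2)}\big)$-amplifier.*

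*Proof.* Here $k=n(q-2)$ and $\Phi_m(w_1,\dots,w_k)=\operatorname{tr}(B_1\cdots B_n)$. The matrix $B_l$ is $M_m$ with the $l$-th group of $q-2$ arguments inserted.

For (a), all the $B_l$ equal $B=\sum_y\langle y,w\rangle^{q-2}yy^T$, which is positive semidefinite. Apply (2.4) and Hölder's inequality with the weights $\langle y,v_m\rangle^2$:
$$
\gamma^m|\langle w,v_m\rangle|=\Big|\sum_y\langle y,w\rangle\langle y,v_m\rangle^{q-1}\Big|\le\langle v_m,Bv_m\rangle^{\frac1{q-2}}\,\gamma^{\frac{m(q-3)}{q-2}}.
$$
Hence $\operatorname{tr}B^n\ge\langle v_m,Bv_m\rangle^n\ge\gamma^{mn}\langle w,v_m\rangle^k$.

For (b), let $b_l$ be the product of the norms of the arguments in the $l$-th group. If $z\in H_m$ is explicit, then so is $B_lz$. The number $\|B_lz\|_2^2$ is $M_m$ evaluated at that group, $z$ and $B_lz$. Lemma 2.2 therefore gives $\|B_lz\|_2\le h^mb_l\|z\|_2$.

Apply this $n$ times, starting from each of the $d^m$ coordinate vectors of $H_m$. It follows that $|\operatorname{tr}(B_1\cdots B_n)|\le d^mh^{mn}\prod_j\|w_j\|_2$. $\square$

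## 3. The main result

**Theorem 3.1.** *For every even $q\ge4$ and every $\eta>0$ there is a deterministic polynomial-time algorithm that, given $A\in\mathbb R^{N\times d}$, returns a unit vector $\hat u$ with*
$$
\|A\|_{2\to q}\le\rho\,\|A\hat u\|_q,\qquad\text{where }\ \rho=C(q,\eta)\,d^{\frac{q-2}{16q}+\eta}.
$$

For $q=4$ the factor is $d^{1/32+\eta}$, in place of $d^{1/8}$.

**Remark 3.2.** The degree of the polynomial running time grows rapidly as $\eta\to0$. The algorithm of [16] is much faster and also yields sum-of-squares certificates. We make no claim about such certificates, since our applications need only the vector $\hat u$.

#### Regression and covariance estimation

**Theorem 3.3.** *For every $\eta>0$ there is a polynomial-time procedure, whose inputs are $\varepsilon$ and the corrupted sample, with the following property. Assume (1.1), $N\ge3$ and*
$$
\frac{d^2\log N}{N}\le\varepsilon\le \frac{c(\eta)}{L^4\,d^{1/8+\eta}} .
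$$
*Then, with probability at least $1-8\cdot2^{-\varepsilon N}$, its outputs $\hat t$ and $\hat\Sigma$ satisfy*
$$
\|\hat t-t^*\|_\Sigma\le C\sigma\sqrt\varepsilon
\quad\text{and}\quad
\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_{\rm op}\le C(\eta)L^2\sqrt{\varepsilon\, d^{1/8+\eta}} .
$$

The model need not be well specified, and nothing depends on the condition number of $\Sigma$. A superlinear sample size appears to be unavoidable: [1] gives low-degree evidence that about $\varepsilon^2d^2$ samples are needed even for Gaussian designs.

The theorem is also informative without an adversary. Choosing $\varepsilon=\log_2(8/\delta)/N$, when this lies in the permitted range, gives the error $C\sigma\sqrt{\log(8/\delta)/N}$ with confidence $1-\delta$. That is the rate of the median-of-means tournament [20].

#### Mean estimation

**Corollary 3.4.** *Let $x_1,\dots,x_N$ have mean $\mu$ and satisfy $\frac1N\sum_i\langle x_i-\mu,u\rangle^q\le\|u\|_2^q$ for every $u$. Let $\rho$ be as in Theorem 3.1, and assume that $\rho\,\varepsilon^{1-1/q}\le c(q)$. After any $\varepsilon N$ points are replaced, one can find in polynomial time a point $\hat\mu$ with $\|\hat\mu-\mu\|_2\le C(q)\rho\,\varepsilon^{1-1/q}$.*

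This beats the error $\sqrt\varepsilon$ of second-moment methods for $\varepsilon$ up to nearly $d^{-1/8}$. The corresponding range in [16] is $\varepsilon\lesssim d^{-1/2}$.

## 4. Proof of Theorem 3.1

By (2.1), the tensor $T=M(w,\cdot,\dots,\cdot)$ satisfies $T(v,\dots,v)=\gamma\langle w,v\rangle$. We would like to apply a given amplifier to each of the $q-1$ legs of $T$, and so obtain a stronger amplifier for $w$. There are four steps.

1. Placing copies of $T$ on a grid lets us amplify all its legs. The upper bound then involves a cube norm of $T$ in place of $\|T\|_2$.
2. The cube norm of $T$ loses only the square root of the dimensional factor in (2.3).
3. Iterating, from a long cycle, drives the exponent in (2.5) down to nearly $(q-2)/16$.
4. Splitting $\mathbb R^d$ removes assumption (2.3).

Let $\Phi$ be a $(\nu,\kappa)$-amplifier with $k$ free legs, and let $(T_z)_{z\in[k]^\ell}$ be $\ell$-linear forms on $H_m$. For each $j\le\ell$ and each line of $[k]^\ell$ in direction $j$, take a copy of $\Phi_m$. Contract its $t$-th argument with the $j$-th argument of $T_z$, where $z$ is the point of the line with $z_j=t$. Denote the resulting scalar by $\Gamma_\ell((T_z))$, or by $\Gamma_\ell(T)$ if every $T_z$ equals $T$.

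Next, place copies of an $\ell$-linear form $T$ at the vertices of $\{0,1\}^\ell$. Along each edge in direction $j$, contract the $j$-th arguments of the two endpoints. Denote this scalar by $Q_\ell(T)$, and set
$$
\|T\|_\square=|Q_\ell(T)|^{1/2^\ell}.
$$
For $\ell=0$ a form is a scalar, and $\Gamma_0(T)=Q_0(T)=T$.

The next proof removes one direction at a time, as in the theory of box norms and reflection graphs [6, 12].

**Lemma 4.1.** *Let $\ell\ge1$ and $K=h^\nu D^\kappa$.*

(i) *For every $T$, $\ \Gamma_\ell(T)\ge\big(\gamma^{\nu\ell m}\,T(v_m,\dots,v_m)\big)^{k^\ell}$.*

(ii) *For explicit $(T_z)$ and large $r$, $\ |\Gamma_\ell((T_z))|\le\prod_{z\in[k]^\ell}\big(K^{\ell m}\|T_z\|_\square\big)$.*

*Proof.* We use induction on $\ell$, for all $m$ at once. For $\ell=1$ we have $\|T\|_\square=\|T\|_2$, and the claims are (a) and (b).

Let $\ell\ge2$. For $t\in[k]$, let $W_t$ be formed by the layer $\{z:z_\ell=t\}$ together with the copies of $\Phi_m$ on the lines inside that layer. The free legs of $W_t$ are the last arguments of its $k^{\ell-1}$ forms. Thus $W_t\in H_{m'}$ for $m'=k^{\ell-1}m$, and
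$$
\Gamma_\ell((T_z))=\Phi_{m'}(W_1,\dots,W_k). \tag{4.1}
$$

In (i), all the $W_t$ equal one tensor $W$. By the induction hypothesis,
$$
\langle W,v_{m'}\rangle=\Gamma_{\ell-1}\big(T(\cdot,\dots,\cdot,v_m)\big)\ge\big(\gamma^{\nu(\ell-1)m}\,T(v_m,\dots,v_m)\big)^{k^{\ell-1}}\ge0 .
$$
Applying (a) to (4.1) proves (i).

For (ii), apply (b) to (4.1):
$$
|\Gamma_\ell((T_z))|\le K^{k^\ell m}\prod_{t=1}^k\|W_t\|_2. \tag{4.2}
$$
Given an $\ell$-linear form $T$ on $H_m$, define an $(\ell-1)$-linear form on $H_{2m}$ by
$$
\widetilde T(a_1\otimes b_1,\dots,a_{\ell-1}\otimes b_{\ell-1})=\big\langle T(a_1,\dots,a_{\ell-1},\cdot),\,T(b_1,\dots,b_{\ell-1},\cdot)\big\rangle .
$$
It is explicit when $T$ is. Also $Q_{\ell-1}(\widetilde T)=Q_\ell(T)$, so $\|\widetilde T\|_\square=\|T\|_\square^2$.

The number $\|W_t\|_2^2$ is obtained by gluing two copies of the layer along their free legs. This turns each $T_{(z,t)}$ into $\widetilde T_{(z,t)}$ and each $\Phi_m$ into $\Phi_{2m}$. By the induction hypothesis with $2m$ in place of $m$,
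$$
\|W_t\|_2^2=\Gamma_{\ell-1}\big((\widetilde T_{(z,t)})_z\big)\le\prod_{z\in[k]^{\ell-1}}\big(K^{2(\ell-1)m}\|T_{(z,t)}\|_\square^2\big).
$$
Substituting in (4.2) proves (ii). The sizes of all the networks used depend only on those of $\Phi$ and the $T_z$, as the convention on $r$ requires. $\square$

**Lemma 4.2.** *Let $w\in H_m$ be explicit and let $T=M_m(w,\cdot,\dots,\cdot)$. For large $r$,*
$$
\|T\|_\square\le\big(hD^{(q-2)/8}\big)^m\|w\|_2 .
$$

*Proof.* Split $\{0,1\}^{q-1}$ into its $2^{q-2}$ even and $2^{q-2}$ odd vertices. At each odd vertex, regard $T$ as a single explicit tensor. At each even vertex, write $T$ as $m$ copies of $M$ attached to a copy of $w$.

Each of these copies of $M$ sends one leg to that copy of $w$, and its other legs to $q-1$ different odd vertices. Every edge of the cube joins an even vertex to an odd one, so this accounts for all the legs. By Lemma 2.2,
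$$
|Q_{q-1}(T)|\le\big(h^m\|w\|_2\|T\|_2\big)^{2^{q-2}},
$$
that is, $\|T\|_\square^2\le h^m\|w\|_2\|T\|_2$.

The map $w\mapsto T$ is the $m$-th tensor power of the linear map in (2.3). Euclidean operator norms are multiplicative, so $\|T\|_2\le(hD^{(q-2)/4})^m\|w\|_2$. $\square$

**Lemma 4.3.** *If there is a $(\nu,\kappa)$-amplifier, then there is a $(\nu',\kappa')$-amplifier with*
$$
\nu'=(q-1)\nu+1,\qquad\kappa'=(q-1)\kappa+\frac{q-2}{8}.
$$

*Proof.* Let $\ell=q-1$. Define a network $\Phi'$ with $k'=k^\ell$ free legs by
$$
\Phi'\big((w_z)_{z\in[k]^\ell}\big)=\Gamma_\ell\big((M(w_z,\cdot,\dots,\cdot))_z\big).
$$
Its power $\Phi'_m$ is given by the same formula with $M_m$ and $\Phi_m$.

By (2.4), $M_m(w,v_m,\dots,v_m)=\gamma^m\langle w,v_m\rangle$, so Lemma 4.1(i) gives (a). Lemmas 4.1(ii) and 4.2 give
$$
|\Phi'_m((w_z))|\le\big(K^{q-1}hD^{(q-2)/8}\big)^{k'm}\prod_z\|w_z\|_2,
$$
which is (b). $\square$

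**Proof of Theorem 3.1.** Start with the cycle of length $n$ from Lemma 2.3, and apply Lemma 4.3 $j$ times. Each application multiplies both $\nu+\frac1{q-2}$ and $\kappa+\frac18$ by $q-1$. Hence
$$
\nu_j=\frac{2(q-1)^j-1}{q-2},\qquad\kappa_j=(q-1)^j\Big(\frac18+\frac1{n(q-2)}\Big)-\frac18,
$$
and
$$
\lim_{j\to\infty}\frac{\kappa_j+1/2}{\nu_j}=\frac{q-2}{16}+\frac1{2n}.
$$
Choose $n$ and then $j$ large. By (2.5), there is $r=r(q,\eta)$ for which (2.2) and (2.3) imply
$$
\gamma\le hD^{\frac{q-2}{16}+\eta}. \tag{4.3}
$$

It remains to arrange (2.3). For a subspace $V$, let $M^V$ and $\mathcal U_r^V\subset V$ be the tensor and the list formed from the projections of the $x_i$ onto $V$, in an orthonormal basis of $V$.

Set $V_0=\mathbb R^d$. Given $V_s$ of dimension $d_s\ge1$, diagonalize the quadratic form $u\mapsto\|M^{V_s}(u,\cdot,\dots,\cdot)\|_2^2$ on $V_s$. Let $V_{s+1}$ be spanned by its top $\lfloor d_s/2\rfloor$ eigenvectors, and let $U_s$ be spanned by the others. Then $\mathbb R^d$ is the orthogonal sum of at most $\log_2(2d)$ spaces $U_s$.

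The algorithm normalizes the nonzero vectors in all the lists $\mathcal U_r^{V_s}$ and $\mathcal U_r^{U_s}$. It returns the one, $\hat u$, that maximizes $\|Au\|_q$. Put $h=\|A\hat u\|_q^q$, so that (2.2) holds in each of these subspaces.

The trace of the quadratic form on $V_s$ is $\|M^{V_s}\|_2^2$. This is the value of two copies of $M^{V_s}$ joined through $q$ identity matrices, so by Lemma 2.2 it is at most $h^2d_s^{q/2}$. The eigenvalues on $U_s$ are therefore at most
$$
2h^2d_s^{q/2-1}\le h^2(2d)^{(q-2)/2}.
$$
Projecting the remaining legs onto $U_s$ cannot increase the norm. Thus $M^{U_s}$ satisfies (2.3) with $D=2d$, and (4.3) holds in $U_s$.

Finally, write a unit vector as $u=\sum_su_s$ with $u_s\in U_s$. Then
$$
\|Au\|_q\le\sum_s\|Au_s\|_q\le\sqrt{\log_2(2d)}\;(2d)^{\frac{q-2}{16q}+\frac\eta q}\,\|A\hat u\|_q ,
$$
and the theorem follows. $\square$

**Remark 4.4.** The exponent in Lemma 4.2 is sharp for $q=4$. For the Gaussian moment tensor and $w=e_1$, two opposite faces of the cube contribute $d^2$ to $Q_3(T)$, and all the other terms are nonnegative.

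## 5. Proofs of Theorem 3.3 and Corollary 3.4

We combine Theorem 3.1 with the filtering method of [9]. The passage from fourth moments to covariance estimates follows the idea of [19], and the filter on residuals follows [17, 24].

Fix $\alpha<1/2$. Call weights $p\in[0,1/N]^N$ *admissible* if $\sum_ip_i\ge1-2\alpha$. Suppose that a rule assigns scores $s_i(p)\ge0$ to each admissible $p$, and put $\Lambda(p)=\sum_ip_is_i(p)$.

The *filter* starts from $p_i=1/N$. While $p$ is admissible and $\Lambda(p)>0$, it performs the update
$$
p_i\leftarrow p_i\Big(1-\frac{s_i(p)}{\max_{j:p_j>0}s_j(p)}\Big).
$$
Each update sets a new weight to zero, so there are at most $N$ updates. The filter returns the admissible iterate with the smallest $\Lambda$.

**Lemma 5.1.** *Let $G\subset[N]$ with $|G^c|\le\alpha N$, and let $a\ge0$. If $\sum_{i\in G}p_is_i(p)\le a+\Lambda(p)/4$ for every admissible $p$, then the returned weights satisfy $\Lambda\le4a$.*

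*Proof.* Suppose that $\Lambda>4a$ at every admissible iterate. Then each update removes less weight from $G$ than from $G^c$. The total weight removed never exceeds $2\alpha$, so the filter never stops, which is impossible. $\square$

To construct $G$ we use three known facts.

**(F1)** [13] Let $Z_1,\dots,Z_N$, $N\ge3$, be independent copies of a random vector with $\|Z\|_2\le R$, and let $b\in\{2,4\}$. Then
$$
\mathbb E\sup_{\|u\|_2=1}\frac1N\sum_i\langle Z_i,u\rangle^b\le C\Big(\sup_{\|u\|_2=1}\mathbb E\langle Z,u\rangle^b+\frac{R^b\log N}N\Big).
$$

**(F2)** [23, Theorem 3.1.1] Let $\mathcal A$ be an event in a product of $N$ probability spaces. With probability at least $1-2^{-x}\Pr(\mathcal A)^{-2}$, a random point $\omega$ admits $\omega',\omega''\in\mathcal A$ such that $\omega_i\in\{\omega_i',\omega_i''\}$ for all but at most $x$ indices.

**(F3)** (Talagrand's inequality, see [5].) Let $\mathcal F$ be a class with $|f|\le B$ and $\mathbb Ef^2\le s^2$ for all its members. Set $\mathcal R(\mathcal F)=\mathbb E\sup_f|\frac1N\sum_i\theta_if(Z_i)|$, where the $\theta_i$ are independent random signs. With probability at least $1-2e^{-x}$,
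$$
\sup_{f}\Big|\frac1N\sum_if(Z_i)-\mathbb Ef\Big|\le C\Big(\mathcal R(\mathcal F)+s\sqrt{\frac xN}+\frac{Bx}N\Big).
$$

The next lemma is a fourth-moment analogue of the stable subsets in [10]. Its second half uses truncation to obtain estimates that survive the deletion of points, as in [21, 22].

**Lemma 5.2.** *Assume (1.1), $N\ge3$ and $\varepsilon N\ge d^2\log N$, and set $\alpha=26\varepsilon$. With probability at least $1-8\cdot2^{-\varepsilon N}$ there is a set $G$ of uncorrupted indices, with $|G^c|\le\alpha N$, such that for all admissible $p$ and all $u$ with $\|u\|_\Sigma=1$,*
$$
\sum_{G}p_i\langle X_i,u\rangle^4\le C_1L^4,\qquad\sum_{G}p_i\xi_i^2\langle X_i,u\rangle^2\le C_1\sigma^2, \tag{5.1}
$$
$$
\Big|\sum_{G}p_i\langle X_i,u\rangle^2-1\Big|\le C_1L^2\sqrt\varepsilon,\qquad\Big|\sum_{G}p_i\xi_i\langle X_i,u\rangle\Big|\le C_1\sigma\sqrt\varepsilon. \tag{5.2}
$$

*Proof.* We may assume that $\Sigma=I$. Then $\mathbb E\|X\|_2^4\le L^4d^2$, $\mathbb E\|\xi X\|_2^2\le\sigma^2d$ and $\mathbb E\,\xi X=0$. Call a point *moderate* if $\|X\|_2^4\le L^4d^2/\varepsilon$ and $\|\xi X\|_2^2\le\sigma^2d/\varepsilon$. This fails with probability at most $2\varepsilon$.

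Apply (F1) to $X$ and to $\xi X$, each multiplied by the indicator of being moderate. By Markov's inequality, there is an event $\mathcal A$ of probability at least $1/2$ on which at most $12\varepsilon N$ points are not moderate and, for all unit $u$,
$$
\frac1N\sum_{i\text{ moderate}}\langle X_i,u\rangle^4\le CL^4,\qquad\frac1N\sum_{i\text{ moderate}}\xi_i^2\langle X_i,u\rangle^2\le C\sigma^2 .
$$
Apply (F2) to the original sample with $x=\varepsilon N$. Let $G$ consist of the moderate, uncorrupted indices at which the sample agrees with $\omega'$ or $\omega''$. With probability at least $1-4\cdot2^{-\varepsilon N}$, we have $|G^c|\le(1+24+1)\varepsilon N$ and (5.1) holds.

For (5.2), let $\mathcal F$ be one of two classes indexed by unit vectors: $\{\langle X,u\rangle^2\}$ with $s=L^2$, or $\{\xi\langle X,u\rangle\}$ with $s=\sigma$. The case $\sigma=0$ is trivial. In both classes $\mathbb Ef^2\le s^2$. Bounding the supremum by the Euclidean norm of $\frac1N\sum\theta_iX_iX_i^T$ or of $\frac1N\sum\theta_i\xi_iX_i$ gives $\mathcal R(\mathcal F)\le sd/\sqrt N\le s\sqrt\varepsilon$.

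Let $\psi$ be the truncation to $[-B,B]$ with $B=s/\sqrt\varepsilon$, so that $|t-\psi(t)|\le t^2/B$. Write $f_i$ for the value of $f$ at the $i$-th original point. By the contraction inequality and (F3), with probability at least $1-2e^{-\varepsilon N}$,
$$
\sup_{f\in\mathcal F}\Big|\frac1N\sum_i\psi(f_i)-\mathbb Ef\Big|\le Cs\sqrt\varepsilon .
$$
On the other hand, for admissible $p$, (5.1) gives
$$
\Big|\sum_Gp_if_i-\frac1N\sum_i\psi(f_i)\Big|\le\frac1B\sum_Gp_if_i^2+3\alpha B\le Cs\sqrt\varepsilon .
$$
Adding the two estimates proves (5.2). $\square$

**Proof of Theorem 3.3.** We work on the event of Lemma 5.2, and $(X_i,Y_i)$ now denotes the corrupted sample. Taking $c(\eta)$ small, we may assume that $L^4\varepsilon$ is below any given absolute constant. In particular, by (5.2), every admissible $p$ satisfies
$$
S(p):=\sum_ip_iX_iX_i^T\succeq\sum_Gp_iX_iX_i^T\succeq\Sigma/2. \tag{5.3}
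$$

*The covariance.* Given $p$, apply Theorem 3.1, with $q=4$ and $\eta/4$, to the rows $p_i^{1/4}S(p)^{-1/2}X_i$. Let $\hat u$ be its output, and set $u=S(p)^{-1/2}\hat u$ and $s_i(p)=\langle X_i,u\rangle^4$.

By (5.3), $\|u\|_\Sigma^2\le2$, so $\sum_Gp_is_i\le4C_1L^4$. By Lemma 5.1, the filter returns $p$ with $\Lambda(p)\le16C_1L^4$. Put $\hat\Sigma=S(p)$. The guarantee of Theorem 3.1 shows that for every $z\in\mathbb R^d$,
$$
\sum_ip_i\langle X_i,z\rangle^4\le C(\eta)L^4d^{1/8+\eta}\,(z^T\hat\Sigma z)^2 .
$$
Let $\tau=C'(\eta)L^2\sqrt{\varepsilon d^{1/8+\eta}}$ with $C'(\eta)$ large enough. The Cauchy–Schwarz inequality and (5.2) give
$$
\sum_{G^c}p_i\langle X_i,z\rangle^2\le\tau\,z^T\hat\Sigma z,\qquad\Big|\sum_Gp_i\langle X_i,z\rangle^2-\|z\|_\Sigma^2\Big|\le\tau\|z\|_\Sigma^2 .
$$
For small $c(\eta)$ we have $\tau\le1/3$, and therefore $(1-\tau)\Sigma\preceq\hat\Sigma\preceq(1+3\tau)\Sigma$. This is the claim on $\hat\Sigma$, and it implies $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$.

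*The regression vector.* Run the filter again, from uniform weights. Given $p$, let $t(p)$ minimize $\sum_ip_i(Y_i-\langle X_i,t\rangle)^2$, and let $R_i=Y_i-\langle X_i,t(p)\rangle$. Use the scores $s_i(p)=R_i^2\langle X_i,u\rangle^2$, where $u$ maximizes $\sum_ip_iR_i^2\langle X_i,u\rangle^2$ subject to $u^T\hat\Sigma u=1$. Finding $u$ is an eigenvalue problem.

Put $\Delta=t(p)-t^*$, so that $R_i=\xi_i-\langle X_i,\Delta\rangle$ for $i\in G$. By (5.3) and the normal equations $\sum_ip_iR_iX_i=0$,
$$
\frac12\|\Delta\|_\Sigma^2\le\sum_Gp_i\langle X_i,\Delta\rangle^2=\sum_Gp_i\xi_i\langle X_i,\Delta\rangle+\sum_{G^c}p_iR_i\langle X_i,\Delta\rangle .
$$
The first sum on the right is at most $C_1\sigma\sqrt\varepsilon\,\|\Delta\|_\Sigma$ by (5.2). The second is at most $\sqrt{2\alpha\Lambda(p)}\,\|\Delta\|_\Sigma$ by the Cauchy–Schwarz inequality and the choice of $u$. Hence, for every admissible $p$,
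$$
\|\Delta\|_\Sigma^2\le C\varepsilon\,\big(\sigma^2+\Lambda(p)\big). \tag{5.4}
$$
Since $\|u\|_\Sigma^2\le2$, (5.1) and (5.4) give
$$
\sum_Gp_is_i\le4C_1\sigma^2+4C_1L^4\|\Delta\|_\Sigma^2\le C_2\sigma^2+\Lambda(p)/4 .
$$
By Lemma 5.1, the returned weights satisfy $\Lambda(p)\le4C_2\sigma^2$. Set $\hat t=t(p)$ and apply (5.4). $\square$

**Proof of Corollary 3.4.** Let $G$ be the set of uncorrupted indices, let $\alpha=\varepsilon$, and denote the observed points by $x_i'$. Given admissible $p$, let $\mu(p)$ be their weighted mean. Apply Theorem 3.1 to the rows $p_i^{1/q}(x_i'-\mu(p))$, and set $s_i(p)=\langle x_i'-\mu(p),\hat u\rangle^q$. We have
$$
\Big(\sum_Gp_i\Big)(\mu(p)-\mu)=\sum_Gp_i(x_i-\mu)+\sum_{G^c}p_i(x_i'-\mu(p)).
$$
The first sum on the right equals $-\sum_ib_i(x_i-\mu)$, where $b_i=1/N-p_i\mathbf 1_G(i)$ and $\sum_ib_i\le3\varepsilon$. By Hölder's inequality, the two sums have norms at most $(3\varepsilon)^{1-1/q}$ and $\varepsilon^{1-1/q}\rho\Lambda(p)^{1/q}$. Since $\sum_Gp_i\ge1/2$,
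$$
\|\mu(p)-\mu\|_2\le2\varepsilon^{1-1/q}\big(3+\rho\,\Lambda(p)^{1/q}\big).
$$
If $c(q)$ is small enough, it follows that
$$
\sum_Gp_is_i\le\big(1+\|\mu(p)-\mu\|_2\big)^q\le C(q)+\Lambda(p)/4 .
$$
By Lemma 5.1 the filter returns $p$ with $\Lambda(p)\le4C(q)$, and $\hat\mu=\mu(p)$ has the required accuracy. $\square$
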